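# Estimation of integral functionals of a density with respect to an arbitrary measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu$ be a known probability measure on $\mathbb R^d$ and $f$ a density with respect to $\mu$, of Hölder smoothness $s$ and bounded away from $0$ and $\infty$. We study how fast $T(f)=\int\varphi(f)\,d\mu$ can be estimated from $n$ i.i.d. observations. For a polynomial $\varphi$ of degree $D\ge2$ and each $0<\gamma\le\frac12$, we give a necessary and sufficient condition on $\mu$ for the rate $n^{-\gamma}$ to be attainable. With $D=\infty$, it also covers nonpolynomial analytic $\varphi$, under a tail condition on $\mu$. When $\mu$ has compact support, the critical smoothness for the rate $n^{-1/2}$ is $\max_{2\le p\le D}d_{p/(2p-1)}/(2p)$, where $d_q$ is the upper Rényi dimension of order $q$ of $\mu$. For Lebesgue measure this is $d/4$, whatever $\varphi$. In general it depends on $\varphi$, and the maximum may occur at an arbitrarily large $p$. For one measure on $[0,1]$, $\int f^2d\mu$ can be estimated at the rate $n^{-1/2}$ for every $s>0$, while $\int f\log f\,d\mu$ cannot when $s<\frac1{24}$.

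*AMS subject classifications.* 62G05, 62G20, 28A80.

*Key words and phrases.* Integral functionals, divergence estimation, critical smoothness, Rényi dimensions, minimax rates.

## 1. Introduction

Let $X_1,\dots,X_n$ be i.i.d. with density $f$ with respect to a known probability $\mu$ on $\mathbb R^d$, and let $T(f)=\int\varphi(f)\,d\mu$. For $\varphi(y)=(y-1)^2$ or $y\log y$, this is the $\chi^2$ or Kullback–Leibler divergence of the sampling distribution from $\mu$.

The case of Lebesgue measure on a cube is well understood. Bickel and Ritov (1988) found that $\sqrt n$-consistent estimation of $\int f^2$ in dimension one requires smoothness $s\ge\frac14$. Birgé and Massart (1995) proved the lower bound $n^{-4s/(4s+d)}$ for general nondegenerate $\varphi$, and attained the rate $n^{-1/2}$ for $d=1$ and $s\ge\frac14$. Efficient estimators are due to Laurent (1996). Upper bounds below the critical index were given by Kerkyacharian and Picard (1996) and Tchetgen, Li, Robins and van der Vaart (2008), and adaptive versions by Mukherjee, Tchetgen Tchetgen and Robins (2015). In all these results the quadratic term of $\varphi$ fixes the rate.

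Birgé and Massart pose the problem for a general $\mu$, and their Hellinger inequality holds for any $\mu$, but they compute rates only for Lebesgue measure. The number $\frac14$ occurs twice in their argument, for unrelated reasons. It is the smoothness needed to estimate the quadratic term of a Taylor expansion. It is also the smoothness at which the cubic remainder, of order $n^{-3s/(2s+1)}$, falls to $n^{-1/2}$. We ask what becomes of these two numbers, and of the common rate, for other measures.

For compactly supported $\mu$, the two numbers become $d_{2/3}/4$ and $d_{1/2}/4$, where $d_q$ is the upper Rényi dimension of order $q$. They are the critical indices of $\int f^2d\mu$ and of $\int|f-1|^3d\mu$. An analytic $\varphi$ of degree $D\ge2$, with $D=\infty$ if it is not a polynomial, has a critical index between the two:

$$
s_c=\max_{2\le p\le D}\frac{d_{p/(2p-1)}}{2p}.\tag{1.1}
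$$

Every term of this maximum can be the decisive one. Formula (1.1) comes from an exact criterion for each rate $n^{-\gamma}$, $\gamma\le\frac12$ (Theorems 2 and 3). For polynomial $\varphi$ the criterion needs no regularity or tail assumption on $\mu$. It shows, for instance, that when $\mu$ is the bivariate Cauchy law and $s>\frac12$, the rate $n^{-1/2}$ is attainable for $\int f^2d\mu$, while the minimax rate for $\int f^3d\mu$ is $n^{-3/7}$.

The lower bounds can be guessed as follows. Take $N$ cubes of side $h$ and mass $\rho$, and put on each a bump of height $h^s$ with a random coefficient. Two laws for the coefficients with the same first $p-1$ moments cannot be told apart if $N(n\rho h^{2s})^p\lesssim1$. The corresponding values of $T$ differ by about $N\rho h^{ps}$. Eliminating $n$, we see that the rate $n^{-1/2}$ requires

$$
N\rho^{q}\lesssim h^{-2ps(1-q)},\qquad q=\frac p{2p-1},
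$$

that is, $d_q\le2ps$. As $p$ grows, $q$ decreases and numerous light cubes count for more. For Lebesgue measure all cubes of one size have the same mass, and this effect is absent.

The upper bounds raise two difficulties. First, the terms of order $p\ge3$ can no longer be treated as small. We expand each of them over $p$ resolutions and estimate a product of details only when this costs less than omitting it. Second, when $s>1$, local polynomial fits can be arbitrarily ill conditioned under $\mu$. We fit only at points where the fit is stable, and pass the other points to a later fit or a coarser scale.

Several ingredients have precedents. Truncation of this kind is used by Kerkyacharian and Picard (1996) and Robins, Li, Tchetgen and van der Vaart (2008). Moment matching is used by Lepski, Nemirovski and Spokoiny (1999) and Goldenshluger and Lepski (2020) for $\mathbb L^p$ norms with respect to Lebesgue measure, whose rates do depend on $p$. Partitions balancing mass against size go back to Birman and Solomyak (1967), and Kesseböhmer, Niemann and Zhu (2022) use them to express quantization dimensions through Rényi dimensions. Our removal of unstable points resembles the outlier removal of Blum, Frieze, Kannan and Vempala (1998).

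The closest statistical results for a general reference distribution concern goodness-of-fit testing. See Valiant and Valiant (2017), where the exponent $\frac23$ appears for discrete laws, and Balakrishnan and Wasserman (2019) and Chhor and Carpentier (2021) for smooth Lebesgue densities. As far as we know, (1.1) is new even for $D=2$. We do not treat functionals of derivatives of $f$. For an irregular $\mu$, we determine which bounds $O(n^{-\gamma})$ hold, not the order of the risk at each $n$.

Lower bounds are proved in Section 2, upper bounds in Section 3 and formula (1.1) in Section 4. We end this section with the notation.

Throughout, $\mu$ is not a point mass, $\|\cdot\|_r$ is the norm of $\mathbb L^r(\mu)$ and $\|\cdot\|_\infty$ is the supremum over $\mathbb R^d$. For a random variable, $\|Y\|_{\mathbb P}=(\mathbb EY^2)^{1/2}$. Let $s>0$ and $m=\lceil s\rceil-1$. Denote by $|f|_s$ the largest of the uniform norms of the derivatives of orders $1,\dots,m$ and of the $(s-m)$-Hölder constants of the derivatives of order $m$. Fix $H>0$ and a compact interval $I\subset(0,\infty)$ with $1$ in its interior, and put

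$$
\Theta=\Big\{f:\mathbb R^d\to I\ \Big|\ |f|_s\le H,\ \int f\,d\mu=1\Big\},\qquad
R_n=\inf_{\hat T_n}\sup_{f\in\Theta}\|\hat T_n-T(f)\|_{\mathbb P}.
$$

We say that $\varphi\in C^\infty(I)$ has *degree* $D<\infty$ if it is a polynomial of that degree, and degree $\infty$ if it is not a polynomial on any neighbourhood of $1$. Constants $c,C>0$ may change from line to line, but never depend on $n$, on $f$ or on the parameter $t$ below.

Let $\mathcal D_j$ be the set of cubes $2^{-j}(k+[0,1)^d)$, $k\in\mathbb Z^d$, of positive mass, and let $\mathcal D=\bigcup_{j\ge0}\mathcal D_j$. For $Q\in\mathcal D_j$ put $\varepsilon_Q=\varepsilon_j=2^{-js}$, and let $3Q$ and $9Q$ be its concentric dilates. For an integer $p\ge2$ and $0<\gamma<1$, define

$$
p'=\frac p{p-1},\qquad w_Q=\mu(Q)\varepsilon_Q^{p'},\qquad
B_p(t)=\sum_{Q\in\mathcal D:\ w_Q\le t}\mu(Q)\varepsilon_Q^p,\qquad
\alpha=\alpha(p,\gamma)=\frac{(p-1)\gamma}{p-\gamma}.
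$$

The function $B_p$ is bounded, and $0<\alpha<\gamma$. Our criterion is the following.

**Condition $\mathbb B(p,\gamma)$.** $\ \sup_{t>0}t^{-\alpha}B_p(t)<\infty$.

For example, $\mathbb B(2,\frac12)$ says that the family $(\mu(Q)\varepsilon_Q^2)_{Q\in\mathcal D}$ belongs to weak $\ell^{2/3}$.

## 2. Lower bounds for a general reference measure

We start with an abstract comparison of two mixtures. Fix $0<\eta_0\le\frac12$ so small that every $F$ with

$$
\|F-1\|_\infty+|F|_s\le\eta_0\tag{2.1}
$$

takes its values in $I$ and satisfies $F/\int F\,d\mu\in\Theta$.

**Assumption $\mathbb A(p,n)$.** We are given a density $f_0$, functions $g_1,\dots,g_N$ vanishing outside disjoint Borel sets $A_1,\dots,A_N$, and probabilities $\nu_0,\nu_1$ on $[-1,1]$, such that:

(i) $F_\xi=f_0+\sum_i\xi_ig_i$ satisfies (2.1) for all $\xi\in[-1,1]^N$;

(ii) $\nu_0$ and $\nu_1$ are centered, give mass at least $\frac12$ to $0$ and have the same moments of orders less than $p$;

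(iii) $\sum_i(8n\|g_i\|_2^2)^p\le1$.

**Theorem 1.** *Let $\varphi$ be Lipschitz on $I$ and assume $\mathbb A(p,n)$. Put $\sigma=\nu_1-\nu_0$ and*

$$
\Delta=\sum_{i=1}^N\int_{A_i}\int\varphi(f_0+zg_i)\,d\sigma(z)\,d\mu.
$$

*Then $R_n\ge\frac38|\Delta|-Cn^{-1/2}$, where $C$ depends only on $\varphi$.*

**Proof.** Put $Z_\xi=\int F_\xi\,d\mu$ and $f_\xi=F_\xi/Z_\xi\in\Theta$. For $k=0,1$, draw the $\xi_i$ independently from $\nu_k$, and then a Poisson process with intensity $4nF_\xi\cdot\mu$. Call its unconditional law $\mathbb Q_k$. Its restrictions to the $A_i$ and to the complement of their union are independent, and the law of the last one does not depend on $k$.

On $A_i$, let $\Lambda_k$ be the likelihood ratio with respect to the Poisson process of intensity $4nf_0\cdot\mu$. Put $a_i=4n\int g_i^2f_0^{-1}d\mu$, so that $a_i\le8n\|g_i\|_2^2\le1$. Under that process,

$$
\mathbb E(\Lambda_1-\Lambda_0)^2=\iint e^{a_izz'}d\sigma(z)\,d\sigma(z')
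=\sum_{l\ge p}\frac{a_i^l}{l!}\Big(\int z^ld\sigma\Big)^2\le a_i^p.
$$

The atom at $0$ gives $\Lambda_k\ge\frac12$, so the Hellinger affinity on $A_i$ is at least $1-a_i^p/4$. By (iii), $\int\sqrt{d\mathbb Q_0\,d\mathbb Q_1}\ge\frac34$.

Let $T_k$ be the mean of $\int\varphi(F_\xi)\,d\mu$ under the $k$th prior, so that $T_1-T_0=\Delta$. Both $Z_\xi-1$ and $\int\varphi(F_\xi)\,d\mu-T_k$ are sums of independent centered terms, the $i$th being bounded by $C\|g_i\|_1$. Moreover,

$$
\sum_i\|g_i\|_1^2\le\sum_i\mu(A_i)\|g_i\|_2^2\le\frac1n,\qquad
\Big|T(f_\xi)-\int\varphi(F_\xi)\,d\mu\Big|\le C|Z_\xi-1|.
$$

Hence $\|T(f_\xi)-T_k\|_{\mathbb P}\le Cn^{-1/2}$.

Given $\xi$ and their number, the points of the process are i.i.d. with density $f_\xi$. By Chebyshev's inequality, there are fewer than $n$ with probability at most $2/n$. Let $\hat T_n$ have maximal risk $R$. Define $\tilde T$ as its average over all ordered choices of $n$ points, and as $0$ if there are too few. Then $\|\tilde T-T_k\|_{\mathbb L^2(\mathbb Q_k)}\le R+Cn^{-1/2}$. By the Cauchy–Schwarz inequality,

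$$
\tfrac34|\Delta|\le\int\big(|\tilde T-T_0|+|\tilde T-T_1|\big)\sqrt{d\mathbb Q_0\,d\mathbb Q_1}\le2R+Cn^{-1/2}.\qquad\square
$$

**Remark 1.** Let $\psi$ be continuous on $[-1,1]$ and not a polynomial of degree less than $p$. Then (ii) can be satisfied with $\int\psi\,d\sigma\ne0$. Indeed, take a signed measure $\sigma$ which annihilates these polynomials but not $\psi$, scaled so that $\sigma^+$ and $\sigma^-$ have mass $\frac14$. To each of them add $\frac12\delta_0$ and the reflection of $\sigma^+$ about $0$.

We can now show that Condition $\mathbb B$ is necessary.

**Theorem 2.** *Let $\varphi$ have degree $D$, let $p$ be an integer with $2\le p\le D$, and let $0<\gamma\le\frac12$.*

(i) *If $R_n=O(n^{-\gamma})$, then $\mathbb B(p,\gamma)$ holds.*

(ii) *If $\gamma<\frac12$ and $B_p(t)\asymp t^\alpha$ as $t\to0$, then $\liminf_n n^\gamma R_n>0$.*

A smooth bump on $Q$ spills over onto neighbouring cubes, which may be much heavier. Put $\kappa=4\cdot81^d$, and call $Q\in\mathcal D_j$ *dominant* if $\mu(Q')\le\kappa\mu(Q)$ for all $Q'\in\mathcal D_j$ contained in $9Q$. In that case $\mu(9Q)\le9^d\kappa\mu(Q)$. The next lemma, proved in the Appendix, shows that there are enough dominant cubes.

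**Lemma 1.** (i) *Let $\psi>0$ be such that $\psi(\rho)/\sqrt\rho$ is nondecreasing. If $\sum_{Q\in\mathcal D_j}\psi(\mu(Q))$ is finite, dominant cubes carry at least half of this sum.*

(ii) *The dominant cubes with $t/2<w_Q\le t$ are finite in number. They can be divided into $C$ families, in each of which the cubes $3Q$ are disjoint.*

**Proof of Theorem 2.** Take open balls $U_1,U_2$ of positive mass at positive distance from each other, and $\chi_i\in C_c^\infty(U_i)$ with $\int\chi_i\,d\mu=1$. Choose $y_0$ with $\varphi^{(p)}(y_0)\ne0$, so close to $1$ that both densities $y_0+(1-y_0)\chi_i$ satisfy (2.1) with $\eta_0/2$. Choose $\nu_0,\nu_1$ by Remark 1 with $\psi(z)=z^p$.

Let $\omega\in C_c^\infty((-\frac32,\frac32)^d)$ take values in $[0,1]$ and equal $1$ on $[-\frac12,\frac12]^d$. For $Q\in\mathcal D_j$ with center $x_Q$, put

$$
g_Q(x)=\eta\,\varepsilon_j\,\omega\big(2^j(x-x_Q)\big).
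$$

Consider a finite family of dominant cubes whose triples are disjoint and all miss the same ball $U_i$, and let $f_0=y_0+(1-y_0)\chi_i$. At most two bumps contribute to any increment of a derivative of $\sum\xi_Qg_Q$, so this sum has uniform norm and Hölder seminorm at most $C\eta$. For a small $\eta$, independent of the family, part (i) of Assumption $\mathbb A$ therefore holds. Dominance and a Taylor expansion at $y_0$ also give, for $\eta$ small enough,

$$
16\|g_Q\|_2^2\le\mu(Q)\varepsilon_Q^2,\qquad|\Delta|\ge c\,\Sigma,\quad\text{where }\Sigma=\sum_Q\mu(Q)\varepsilon_Q^p.\tag{2.2}
$$

Let $S(t)$ be the sum of $\mu(Q)\varepsilon_Q^p$ over the dominant cubes with $t/2<w_Q\le t$. We claim that, for some $t_0>0$,

$$
R_n+n^{-1/2}\ge c\min\{S(t),\,n^{-p}t^{1-p}\},\qquad n\ge1,\ t\le t_0.\tag{2.3}
$$

This is trivial for $t\ge1/n$, so let $t<1/n$. Only finitely many cubes have a triple meeting both balls, and for small $t_0$ none of them is counted in $S(t)$. Lemma 1(ii) thus provides a family as above, made of cubes counted in $S(t)$, with $\Sigma\ge cS(t)$. Each term of $\Sigma$ is at most $w_Q<1/n$. Discarding cubes one at a time if necessary, we obtain

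$$
\min\{cS(t),n^{-p}t^{1-p}\}-1/n\le\Sigma\le n^{-p}t^{1-p}.
$$

Since $(\mu(Q)\varepsilon_Q^2)^p=w_Q^{p-1}\mu(Q)\varepsilon_Q^p$, we have $\sum_Q(8n\|g_Q\|_2^2)^p\le n^pt^{p-1}\Sigma\le1$. Theorem 1 and (2.2) now give (2.3).

Next apply Lemma 1(i), in each generation, to the terms $\mu(Q)\varepsilon_Q^p\min\{1,(t/w_Q)^{1/2}\}$. This yields

$$
B_p(t)\le2\sum_{k\in\mathbb Z}\min\{1,2^{(1-k)/2}\}\,S(2^kt).\tag{2.4}
$$

Under the hypothesis of (i), the minimum in (2.3) is at most $C_1n^{-\gamma}$. For small $t$, take the largest $n$ with $n^{-p}t^{1-p}>C_1n^{-\gamma}$. Then $S(t)\le C_1n^{-\gamma}\le Ct^\alpha$. As $S$ is bounded, this estimate extends to all $t$. Since $0<\alpha<\frac12$, (2.4) gives $\mathbb B(p,\gamma)$.

Under the hypothesis of (ii), $S(t)\le B_p(t)\le Ct^\alpha$. For a large fixed $k_0$ and small $t$, the terms with $|k|>k_0$ in (2.4) then contribute at most $B_p(t)/2$. Hence $S(2^kt)\ge ct^\alpha$ for some $|k|\le k_0$. Take $t=n^{-(p-\gamma)/(p-1)}$ and apply (2.3) at $2^kt$. $\square$

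## 3. Estimation at the optimal rates

The conditions of Theorem 2 are also sufficient.

**Theorem 3.** *Let $\varphi$ have degree $D\ge2$ and let $0<\gamma\le\frac12$. Assume $\mathbb B(p,\gamma)$ for all integers $2\le p\le D$. If $D=\infty$, assume also that*

$$
\sum_{Q\in\mathcal D_0}\mu(Q)^{1-\gamma}<\infty.\tag{3.1}
$$

*Then $R_n=O(n^{-\gamma})$.*

**Remark 2.** Condition (3.1) is automatic for compact support, and it never affects the exponent. Indeed, $\alpha(p,\gamma)\to\gamma$ as $p\to\infty$, so the conditions $\mathbb B(p,\gamma)$, $p\ge2$, imply (3.1) with any $\gamma'<\gamma$ in place of $\gamma$. They also imply $\mathbb B(p,\gamma')$, and hence $R_n=O(n^{-\gamma'})$.

For a kernel $K$, write $Kf(x)=\int K(x,y)f(y)\,d\mu(y)$. Its *empirical version* is $n^{-1}\sum_iK(x,X_i)$. By splitting the data, we may suppose that any fixed number of independent samples of size $n$ is available. The kernels that we need are constructed in the Appendix.

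**Claim 1.** *For each integer $p\ge2$ and each $t>0$, there are a Borel kernel $K$ and a Borel function $e:\mathbb R^d\to(0,1]$ such that:*

(i) *$|f-Kf|\le Ce$ for all $f\in\Theta$;*

(ii) *$|K(x,y)|\le Ce(x)^{p'}/t$ and $\int|K(x,y)|\,d\mu(y)\le C$;*

(iii) *$K$ has norm at most $C$ as an operator on $\mathbb L^2(\mu)$;*

(iv) *$\int e^rd\mu\le C\sum_{Q\in\mathcal D}\varepsilon_Q^r\min\{\mu(Q),t\varepsilon_Q^{-p'}\}$ for all $r>0$.*

Under $\mathbb B(p,\gamma)$, part (iv) gives

$$
\|e\|_p^p\le C\sum_{k\ge0}2^{-k}B_p(2^kt)\le Ct^\alpha.\tag{3.2}
$$

By a *weight* we mean a bounded, jointly measurable random function $a$ on $\mathbb R^d$. We put $[a]=\sup_x\|a(x)\|_{\mathbb P}$.

**Lemma 2.** *Let $L_1,\dots,L_k$ be bounded kernels satisfying Claim 1(iii). Let $\hat u_i$ be the empirical version of $L_if$, minus a bounded nonrandom function. Suppose that the $k$ samples and the weight $a$ are independent. With $u_i=\mathbb E\hat u_i$ and $v_i=\mathbb E\hat u_i^2$,*

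$$
\Big\|\int a\Big(\prod_i\hat u_i-\prod_iu_i\Big)d\mu\Big\|_{\mathbb P}
\le\frac C{\sqrt n}\sum_{i=1}^k\Big(\int\mathbb E(a^2)\prod_{l<i}u_l^2\prod_{l>i}v_l\,d\mu\Big)^{1/2}.
$$

**Proof.** The integrand on the left is $\sum_ih_i(\hat u_i-u_i)$, where $h_i=a\prod_{l<i}u_l\prod_{l>i}\hat u_l$. Given $h_i$, the variable $\int h_i(\hat u_i-u_i)\,d\mu$ is the centered empirical mean of $L_i^*h_i$ over the $i$th sample. Its conditional variance is at most $n^{-1}\|f\|_\infty\|L_i^*h_i\|_2^2\le Cn^{-1}\|h_i\|_2^2$. Taking expectations gives the result. $\square$

The main step is the estimation of weighted powers. Random weights allow us to argue by induction on the degree.

**Proposition 1.** *Let $p\ge2$ and $0<\gamma<1$, and assume $\mathbb B(k,\gamma)$ for $2\le k\le p$. Let $g:\mathbb R^d\to I$ be a known Borel function and $a$ an observed weight. From a bounded number of samples of size $n$, independent of $a$, one can build $\hat I_p(a)$ such that, for all $f\in\Theta$,*

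$$
\Big\|\hat I_p(a)-\int a(f-g)^pd\mu\Big\|_{\mathbb P}\le C[a]\big(n^{-\gamma}+\delta n^{-1/2}\big),\qquad
\delta=\|f-g\|_2+n^{-\gamma/(2p)}.
$$

*The constant does not depend on $a$ or $g$.*

**Proof.** Assume the result for the degrees $2,\dots,p-1$, if there are any. For $l\ge0$, let $K_l,e_l$ be given by Claim 1 with $t=t_l=2^{-l}/n$. Put $\theta=\alpha/(p-1)=\gamma/(p-\gamma)<1$. By (3.2),

$$
\|e_l\|_p\le Ct_l^{\alpha/p},\qquad\|e_l^{p'}\|_{p-1}\le Ct_l^\theta.\tag{3.3}
$$

With $u=f-g$ and $\bar u=K_0f-g$, the binomial formula gives

$$
u^p=(f-K_0f)^p-\sum_{k=1}^p\binom pk(-\bar u)^ku^{p-k}.\tag{3.4}
$$

We estimate separately the integral of each term against $a$.

*The terms containing $\bar u$.* Since $p'\le2$ and $nt_0=1$, Claim 1 shows that the empirical version of $\bar u$ has second moment $v\le C(u^2+e_0^{p'})$. Thus $u^2$ and $v$ are bounded and, by (3.3), have integrals at most $C\delta^2$.

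Let $a_k$ be the product of $a$ and of $k$ independent empirical versions of $\bar u$. Then $[a_k]\le C[a]$ and $\int\mathbb E(a_k^2)\,d\mu\le C[a]^2\delta^2$. Apply Lemma 2 with the weight $au^{p-k}$. Each integrand on its right-hand side contains $p-1\ge1$ factors bounded by $u^2$ or $v$, so

$$
\Big\|\int(a_k-a\bar u^k)u^{p-k}d\mu\Big\|_{\mathbb P}\le C[a]\,\delta n^{-1/2}.
$$

We estimate $\int a_ku^{p-k}d\mu$ from fresh samples. For $k=p$ it is known. For $k=p-1$ we use the empirical mean of $a_k$ minus $\int a_kg\,d\mu$, with error at most $C[a]\delta n^{-1/2}$. For $k\le p-2$ we use $\hat I_{p-k}(a_k)$ and the induction hypothesis.

*The first term of (3.4).* Put $u_l=(K_{l+1}-K_l)f$, and let $v_l$ be the second moment of its empirical version. From Claim 1, (3.3) and $nt_l\le1$,

$$
\|u_l\|_p\le Ct_l^{\alpha/p},\qquad\|u_l^2\|_{p-1}\le Ct_l^\theta,\qquad\|v_l\|_{p-1}\le Cn^{-1}t_l^{\theta-1}.\tag{3.5}
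$$

The series $\sum_{l\ge0}u_l$ converges absolutely to $f-K_0f$ in $\mathbb L^p(\mu)$. Therefore

$$
\int a(f-K_0f)^pd\mu=\sum_{l_1\ge\dots\ge l_p\ge0}c_{\mathbf l}J_{\mathbf l},\qquad
J_{\mathbf l}=\int a\prod_{i=1}^pu_{l_i}\,d\mu,
$$

with multinomial coefficients $c_{\mathbf l}\le p!$. Define $\hat J_{\mathbf l}$ by replacing $u_{l_i}$ with its empirical version from the $i$th sample. Put

$$
b_{\mathbf l}=\prod_{i=1}^pt_{l_i}^{\alpha/p},\qquad
\sigma_{\mathbf l}=n^{-p/2}\prod_{i=2}^pt_{l_i}^{(\theta-1)/2}.
$$

The inequalities of Minkowski and Hölder give $\|J_{\mathbf l}\|_{\mathbb P}\le C[a]b_{\mathbf l}$. We also have $\|\hat J_{\mathbf l}-J_{\mathbf l}\|_{\mathbb P}\le C[a]\sigma_{\mathbf l}$. To see this, apply Hölder's inequality and (3.5) to the $p-1$ factors in each term of Lemma 2. The first term gives the stated bound directly. In the $i$th term, $i\ge2$, the factor of index $l_i$ is missing, and its place is taken by

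$$
\|u_{l_1}^2\|_{p-1}\le Ct_{l_i}^\theta\le Cn^{-1}t_{l_i}^{\theta-1}.
$$

Our estimator is the sum of $c_{\mathbf l}\hat J_{\mathbf l}$ over the indices with $\sigma_{\mathbf l}<b_{\mathbf l}$. These are finite in number, since $b_{\mathbf l}/\sigma_{\mathbf l}\to0$ as $l_1\to\infty$. The error is at most $C[a]\sum_{\mathbf l}\min\{b_{\mathbf l},\sigma_{\mathbf l}\}$.

To bound this sum, write $t_{l_i}=n^{-(p-\gamma)/(p-1)}2^{y_i}$. The vector $y$ lies in a translate of $\mathbb Z^p$ and in the cone $y_1\le\dots\le y_p$. Substitution gives

$$
\min\{b_{\mathbf l},\sigma_{\mathbf l}\}=n^{-\gamma}2^{\Phi(y)},\qquad
\Phi(y)=\min\Big\{\frac\alpha p\sum_{i=1}^py_i,\ -\frac{1-\theta}2\sum_{i=2}^py_i\Big\}.
$$

Suppose that $\Phi(y)\ge0$ at a point of the cone. Then $\sum_{i\ge2}y_i\le0\le\sum_{i\ge1}y_i$, so $y_1\ge0$. All the coordinates are then nonnegative, and hence zero. By continuity and homogeneity, $\Phi(y)\le-c|y|$ on the cone. The sum is therefore at most $Cn^{-\gamma}$. $\square$

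**Proof of Theorem 3.** Take $K,e$ from Claim 1 with $p=2$ and $t=1/n$. Let $\hat f$ be the empirical version of $Kf$, truncated to $I$. By parts (i) and (ii) of the claim and Rosenthal's inequality, for each $k\ge2$,

$$
\mathbb E|\hat f(x)-f(x)|^k\le C\big(e(x)^k+e(x)^{2k-2}\big)\le Ce(x)^k.\tag{3.6}
$$

Minkowski's inequality and part (iv) then give, for $r\ge2$ and any $0<\gamma<1$,

$$
\Big\|\int|\hat f-f|^rd\mu\Big\|_{\mathbb P}\le C\int e^rd\mu\le Cn^{-\gamma}\sum_{Q\in\mathcal D}\mu(Q)^{1-\gamma}\varepsilon_Q^{r-2\gamma}.\tag{3.7}
$$

Now expand

$$
T(f)=\sum_{p=0}^{r-1}\frac1{p!}\int\varphi^{(p)}(\hat f)(f-\hat f)^pd\mu+\mathrm{Rem},\qquad
|\mathrm{Rem}|\le C\int|\hat f-f|^rd\mu.\tag{3.8}
$$

If $D<\infty$, take $r=D+1$, so that the remainder vanishes. If $D=\infty$, take $r=\lceil2+d/s\rceil$. Concavity gives $\sum_{\mathcal D_j}\mu(Q)^{1-\gamma}\le2^{jd\gamma}\sum_{\mathcal D_0}\mu(Q)^{1-\gamma}$, so the series in (3.7) converges under (3.1).

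In (3.8), the term $p=0$ is known, and the term $p=1$ is estimated within $Cn^{-1/2}$ by an empirical mean on a fresh sample. For the other terms we use Proposition 1 conditionally on $\hat f$, with $g=\hat f$ and $a=\varphi^{(p)}(\hat f)/p!$. The total error is $O(n^{-\gamma})$, uniformly on $\Theta$. $\square$

## 4. The critical index of smoothness

For compactly supported $\mu$, the upper Rényi dimensions are

$$
d_q=\frac1{1-q}\limsup_{j\to\infty}\frac1j\log_2\sum_{Q\in\mathcal D_j}\mu(Q)^q,\qquad0<q<1.
$$

They lie in $[0,d]$ and are nonincreasing in $q$. They are continuous in $q$, because $(1-q)d_q$ is convex. Put

$$
s_p(\gamma)=\frac{(p-1)\gamma}{p(p-2\gamma)}\,d_{1-\alpha(p,\gamma)},\qquad
s^*(\gamma)=\max_{2\le p\le D}s_p(\gamma).
$$

The maximum exists since $s_p(\gamma)\to0$ as $p\to\infty$, and $s^*(\frac12)$ is the index $s_c$ of (1.1).

**Theorem 4.** *Let $\mu$ have compact support, let $\varphi$ have degree $D\ge2$, and let $0<\gamma\le\frac12$.*

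(i) *If $s>s^*(\gamma)$, then $R_n=O(n^{-\gamma})$. If $s<s^*(\gamma)$, then $\limsup_n n^\gamma R_n=\infty$.*

(ii) *If $s>s_c$, there are estimators such that*

$$
\sup_{f\in\Theta}\Big\|\hat T_n-T(f)-\frac1n\sum_{i=1}^n\Big(\varphi'(f(X_i))-\int\varphi'(f)f\,d\mu\Big)\Big\|_{\mathbb P}=o(n^{-1/2}).
$$

**Proof.** For an integer $p\ge2$ and any $0<\gamma<1$, put $\lambda_Q=\mu(Q)^{1-\alpha}\varepsilon_Q^{p-\alpha p'}$, so that

$$
B_p(t)=\sum_{w_Q\le t}\lambda_Qw_Q^\alpha.\tag{4.1}
$$

The number $\limsup_jj^{-1}\log_2\sum_{\mathcal D_j}\lambda_Q=\alpha d_{1-\alpha}-s(p-\alpha p')$ has the sign of $s_p(\gamma)-s$. If $s>s_p(\gamma)$, then $\sum_{\mathcal D}\lambda_Q<\infty$, and $\mathbb B(p,\gamma)$ follows.

Conversely, assume $\mathbb B(p,\gamma)$ with $\gamma\le\frac12$. There are $O(2^{jd})$ cubes in $\mathcal D_j$ and $1-\alpha>\frac12$, so those of mass at most $4^{-jd}$ contribute $O(1)$ to $\sum_{\mathcal D_j}\lambda_Q$. For the others, $w_Q$ falls in one of $O(j+1)$ ranges $(t/2,t]$, and by (4.1) each range contributes $O(1)$. Hence $s\ge s_p(\gamma)$. Theorems 2 and 3 now give (i).

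For (ii), let $r$ be as in (3.8). By continuity, there is $\gamma\in(\frac12,1)$ with $s>s_p(\gamma)$ for $2\le p<r$. Carry out the construction of Theorem 3 with this $\gamma$ and samples of size $n_1$. By (3.6) and (3.2), $\mathbb E\|\hat f-f\|_2^2\le Cn_1^{-\alpha(2,\gamma)}$. Proposition 1 and (3.7) then show that $T(f)-\int\varphi'(\hat f)f\,d\mu$ is estimated within $Cn_1^{-1/2-c}$, for some $0<c<\frac12$.

With $n_1=\lfloor n^{1-c}\rfloor$, this error is $o(n^{-1/2})$. Estimate $\int\varphi'(\hat f)f\,d\mu$ by the mean of $\varphi'(\hat f(X_i))$ over the remaining $n-o(n)$ observations. Since $\mathbb E\|\varphi'(\hat f)-\varphi'(f)\|_2^2\to0$ uniformly on $\Theta$, the expansion follows. $\square$

The next result identifies the threshold that comes from a cubic remainder. Its proof is in the Appendix.

**Theorem 5.** *Let $\mu$ have compact support. If $s>d_{1/2}/4$, then $R_n=O(n^{-1/2})$ for every $\varphi$ with a Lipschitz second derivative on $I$. If $s<d_{1/2}/4$ and $\varphi(y)=|y-1|^3$, then $\limsup_n\sqrt n\,R_n=\infty$.*

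For Lebesgue measure on $[0,1]^d$, $B_p(t)\asymp t^{sp/(d+sp')}$. The condition for $p=2$ then implies all the others, and the classical rates follow. The three examples below behave differently.

**Example 1 (atoms at the dyadic rationals).** Give each point $k2^{-i}\in(0,1)$, $k$ odd, a mass proportional to $2^{-3i/2}$. An interval of $\mathcal D_j$ with such a left endpoint has mass of order $2^{-3i/2}$. Hence $\sum_{\mathcal D_j}\mu(Q)^q\asymp\sum_{i\le j}2^{i(1-3q/2)}$, and

$$
d_q=\frac{(1-3q/2)_+}{1-q},\qquad s_p(\tfrac12)=\frac{p-2}{4p(p-1)}.
$$

The critical index is $0$ for $\int f^2d\mu$. It is $\frac1{24}$ for $\int f^3d\mu$ and $\int f\log f\,d\mu$, and $\frac18$ for $\int|f-1|^3d\mu$.

**Example 2 (Bernoulli measures).** Let $\mu$ be the law of a point of $[0,1)$ whose binary digits are independent and equal to $1$ with probability $\pi\in(0,1)$. Then $(1-q)d_q=\log_2(\pi^q+(1-\pi)^q)$.

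When $s=s_p(\gamma)$, each $\lambda_Q$ is the sum of its values on the two halves of $Q$, so $\lambda$ defines a probability on the branches of the dyadic tree. Along every branch, $w_Q$ decreases from $1$ by ratios bounded away from $0$ and $1$. Thus (4.1) gives $B_p(t)\asymp t^\alpha$ as $t\to0$. By Theorems 2 and 3, the rate $n^{-1/2}$ is attainable exactly when $s\ge s_c$, and $R_n\asymp n^{-\gamma}$ when $s=s^*(\gamma)$ with $\gamma<\frac12$.

As $\pi\to0$, $d_q\sim\pi^q/((1-q)\log2)$, so $s_{p+1}(\frac12)/s_p(\frac12)\to\infty$ for every $p$. For any finite $D$ and small enough $\pi$, the functionals $\int f^2d\mu,\dots,\int f^Dd\mu$ therefore have strictly increasing critical indices.

**Example 3 (Student laws).** Let $\mu$ have a Lebesgue density of order $(1+|x|)^{-d-\nu}$, $\nu>0$. Put $\alpha_0=\nu/(d+\nu)$, $\alpha_1=sp/(d+sp')$ and $x_j=2^{-j(d+sp')}$. Summing over each generation gives

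$$
B_p(t)\asymp\sum_{j\ge0}x_j^{\alpha_1}\min\{1,(t/x_j)^{\alpha_0}\}.
$$

For $\alpha_0\ne\alpha_1$, this is of order $t^{\min(\alpha_0,\alpha_1)}$ as $t\to0$. When $s>d/4$, a polynomial functional of degree $D\ge2$ can thus be estimated at the rate $n^{-1/2}$ if and only if $\nu\ge d(1-1/D)$. For the bivariate Cauchy law, $d=2$ and $\nu=1$, so $\alpha_0=\frac13=\alpha(2,\frac12)=\alpha(3,\frac37)$. This gives the rates announced in the Introduction.

## APPENDIX

**Proof of Lemma 1.** To each nondominant $Q\in\mathcal D_j$, assign a cube $Q'\in\mathcal D_j$ contained in $9Q$ with $\mu(Q')>\kappa\mu(Q)$. Then $\psi(\mu(Q))\le\kappa^{-1/2}\psi(\mu(Q'))$, and each $Q'$ is assigned at most $9^d$ times. Since $9^d\kappa^{-1/2}=\frac12$, (i) follows.

If $w_Q>t/2$, both $\mu(Q)$ and $\varepsilon_Q^{p'}$ exceed $t/2$, so there are finitely many such cubes. Let $Q,Q'$ be two of the cubes in (ii) whose triples meet, with $Q'$ no larger than $Q$. Then $Q'\subset9Q$, and so $\mu(Q')\le9^d\kappa\mu(Q)$. As $w_{Q'}>w_Q/2$, we get $\varepsilon_{Q'}\ge c\varepsilon_Q$. The two sides are therefore comparable, and each triple meets a bounded number of others. A greedy colouring gives (ii). $\square$

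**Proof of Claim 1.** Let $\mathcal P$ be the space of polynomials of degree at most $m$, and $M$ its dimension.

*A local fit.* Let $E$ be a bounded Borel set of positive mass. By Auerbach's lemma, the image of $\mathcal P$ in $\mathbb L^1(E,\mu)$ has a basis $P_1,\dots,P_{M'}$, $M'\le M$, of unit vectors whose coordinate functionals have norm $1$. By the Hahn–Banach theorem, these functionals are represented by Borel functions $\psi_i$ with $|\psi_i|\le1$. Put $k_E(x,y)=\sum_iP_i(x)\psi_i(y)\mathbb 1_E(y)$. For all $x\in E$ outside a single null set,

$$
\int k_E(x,y)P(y)\,d\mu(y)=P(x)\qquad\text{for every }P\in\mathcal P.\tag{A.1}
$$

Since $\int_E\sum_i|P_i|\,d\mu\le M$, Markov's inequality provides a Borel set $E'\subset E$, with $\mu(E')\ge\mu(E)/2$, such that (A.1) holds on $E'$ and

$$
|k_E(x,y)|\le\frac{2M}{\mu(E)}\,\mathbb 1_E(y),\qquad x\in E'.\tag{A.2}
$$

*From fine to coarse scales.* Put $\tau_j=t\varepsilon_j^{-p'}$, and choose $J\ge0$ with $\tau_{J+1}>1$. Start with $U=\mathbb R^d$ and empty sets $G_0,\dots,G_J$. For $j=J,J-1,\dots,0$ in turn, do the following. As long as some $Q\in\mathcal D_j$ has $\mu(U\cap Q)\ge\tau_j$, apply the local fit to $E=U\cap Q$, set $K(x,\cdot)=k_E(x,\cdot)$ for $x\in E'$, and move $E'$ from $U$ to $G_j$.

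Each step removes mass at least $t/2$, so the procedure stops. For the points then left in $U$, set $K(x,\cdot)=0$ and add them to $G_0$. Finally, put $e=\varepsilon_j$ on $G_j$.

When stage $j$ begins, $U$ is the union of the final sets $G_0,\dots,G_j$, and it has mass less than $\tau_{j+1}$ in every cube of $\mathcal D_{j+1}$. Consequently,

$$
\mu(G_j\cap Q)\le\min\{\mu(Q),C\tau_j\},\qquad Q\in\mathcal D_j,\tag{A.3}
$$

which gives (iv). Part (ii) follows from (A.2) and $\mu(E)\ge\tau_j$.

If $x$ was fitted in $Q\in\mathcal D_j$, the Taylor polynomial of $f$ at $x$ is within $C\varepsilon_j$ of $f$ on $Q$. By (A.1) and (A.2), $|f(x)-Kf(x)|\le C\varepsilon_j$. At the other points $e=1$ and $Kf=0$. This proves (i).

For (iii), consider the blocks $\mathbb 1_{G_j}K\mathbb 1_{G_i}$, which vanish for $i>j$. For $i\le j$, the block is a direct sum over the cubes $Q\in\mathcal D_j$. Each such cube lies in a cube of $\mathcal D_i$. By (A.2) and (A.3), each summand has Hilbert–Schmidt norm at most

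$$
\frac{2M}{\tau_j}\big(\mu(G_j\cap Q)\,\mu(G_i\cap Q)\big)^{1/2}\le C\Big(\frac{\tau_i}{\tau_j}\Big)^{1/2}=C\,2^{-(j-i)sp'/2}.
$$

The blocks with a given value of $j-i$ have orthogonal domains and orthogonal ranges, so their sum obeys the same bound in operator norm. Summing over $j-i\ge0$ gives (iii). $\square$

**Proof of Theorem 5.** Let $s>d_{1/2}/4$. The series in (3.7) then converges for $r=3$ and $\gamma=\frac12$. Since $d_{2/3}\le d_{1/2}$, we also have $s>s_2(\frac12)$, so $\mathbb B(2,\frac12)$ holds. The proof of Theorem 3 applies with $r=3$.

Now let $\varphi(y)=|y-1|^3$ and suppose that $R_n=O(n^{-1/2})$. Fix $p\ge2$, put $q=p/(2p-1)$, and choose $\nu_0,\nu_1$ by Remark 1 with $\psi(z)=|z|^3$. Suppose that $N\ge1$ dominant cubes of $\mathcal D_j$ satisfy $\rho\le\mu(Q)<2\rho$. At least $3^{-d}N$ of them have disjoint triples. On these, use the bumps $g_Q$ of Section 2, with $f_0=1$ and

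$$
n=\big\lfloor(N^{1/p}\rho\,\varepsilon_j^2)^{-1}\big\rfloor.
$$

Here $n\ge1$ because $N\rho\le1$. The first bound in (2.2) shows that $\mathbb A(p,n)$ holds, and $|\Delta|\ge cN\rho\varepsilon_j^3$ by the homogeneity of $|z|^3$. Theorem 1 gives

$$
N\rho\,\varepsilon_j^3\le C\big(N^{1/p}\rho\,\varepsilon_j^2\big)^{1/2},\qquad\text{that is,}\qquad N\rho^q\le C\varepsilon_j^{-4q}.
$$

Sum over the $O(j+1)$ dyadic values of $\rho$ in $[4^{-jd},1]$. Lighter cubes contribute $O(1)$ to $\sum_{\mathcal D_j}\mu(Q)^q$. By Lemma 1(i),

$$
\sum_{Q\in\mathcal D_j}\mu(Q)^q\le C(j+1)\,2^{4qsj},
$$

so $(1-q)d_q\le4qs$. Letting $p\to\infty$ and using the continuity of $d_q$, we obtain $d_{1/2}\le4s$. $\square$
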